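# Conformal Posterior Sampling via the Lowest Surviving Particle

Claude

*Autonomous unpublished manuscript*

## Abstract

Emmenegger, Olausson, Solar-Lezama and Podimata (2026) calibrate a score threshold so that a response drawn from a language model's empirical posterior has expected loss at most $\alpha$. Their proof follows the standard argument for conformal risk control. It builds an oracle threshold from all $n+1$ prompts, shows that the oracle is safe, and compares it with the deployed threshold. We give a proof with no oracle. Hold out each prompt in turn and take the lowest-scoring particle that survives anywhere. The calibration constraint at that one score bounds the sum of all $n+1$ held-out risks. The argument uses no auxiliary lemma and does not need the infimum defining the threshold to be attained. One application of Jensen's inequality then gives the companion guarantee for the population posterior, with an explicit $O(1/M)$ error for $M$ particles.

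## 1 Introduction

A language model can be made more reliable by drawing several responses, scoring them, and answering only from those that score well. Emmenegger et al. (2026) give this procedure a finite-sample guarantee. Their main result, Theorem 3.2 of that paper, says that a threshold calibrated on $n$ prompts yields

$$
\mathbb E[\ell(x_{\rm test},y_{\rm test})]\le\alpha .
$$

The shortest earlier route we know to such a bound is the oracle argument of Angelopoulos et al. (2024), recast in leave-one-out form by Angelopoulos (2026). It introduces a second calibration rule that can see the test loss. One must show that this rule returns a threshold no larger than the real one, and that this threshold satisfies its own constraint.

The latter step uses right-continuity of the losses. The losses here are left-continuous step functions, so the oracle argument also needs a passage to right limits and back (Appendix B). This suggests a question: *can the guarantee be read **directly from the constraint that the algorithm already checks**?*

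It can, by evaluating the constraint at the score of a surviving particle. There are only finitely many survivors, and the lowest one controls all the others.

### 1.1 Roadmap and Contributions

**Setting.** Section 2 restates the model and scorer of Emmenegger et al. (2026).

**Calibration.** Section 3 states their theorem, with the same algorithm and the same bound. Its complete proof is Appendix A.1. That proof also covers arbitrary scorers when ties at the threshold are discarded.

**Population posterior.** Corollary 3.2 bounds the population risk by $\alpha\bigl(1+\frac{1-\beta}{\beta M}\bigr)$, where $\beta$ is the abstention mass. This implies their asymptotic guarantee without bracketing numbers or the Glivenko–Cantelli theorem.

## 2 Preliminaries and Setting

### 2.1 Prompts, Particles and Scores

Fix integers $n,M\ge1$ and $\alpha,\beta\in(0,1)$. The prompts $x_1,\dots,x_{n+1}$ are exchangeable, with $x_{n+1}=x_{\rm test}$. Prompt $i$ receives $M$ *particles* $y_{ij}\sim p_{\rm LLM}(\cdot\mid x_i)$. A fixed, possibly randomized scorer assigns each pair $(x_i,y_{ij})$ a score $S_{ij}\in[0,1]$. Given the prompts, all scored particles are independent. Writing $T_i=(y_{ij},S_{ij})_{j\le M}$, the tuples $(x_i,T_i)$ are therefore exchangeable.

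The loss $\ell$ takes values in $[0,1]$ and vanishes on a special response, $\texttt{abstain}$, whose score is $1$. We abbreviate $\ell_{ij}=\ell(x_i,y_{ij})$.

In Emmenegger et al. (2026, Section 2.4), a particle's score is a product of claim-level scores, each drawn uniformly from a small interval. We use just one consequence of this construction: **given the prompt, a particle's score has no atoms.** This is part of the setting unless we say otherwise.

### 2.2 The Two Posteriors

The *population posterior* $p_\beta^\tau(\cdot\mid x)$ is the mixture $(1-\beta)p_{\rm LLM}(\cdot\mid x)+\beta\delta_{\texttt{abstain}}$, conditioned on the score being at least $\tau\in[0,1]$.

The *empirical posterior* $\hat p^\tau(\cdot\mid x_i,T_i)$ uses the uniform distribution on the $M$ scored particles in place of $p_{\rm LLM}$. Before normalization, it gives weight $1$ to each particle with $S_{ij}\ge\tau$ and weight

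$$
b=\frac{\beta M}{1-\beta}
$$

to abstention. Its mean loss, and the non-increasing upper envelope of that loss, are

$$
\hat H_i(\tau)=\frac{\sum_{j}\mathbf 1\{S_{ij}\ge\tau\}\,\ell_{ij}}{b+\sum_{j}\mathbf 1\{S_{ij}\ge\tau\}},
\qquad
\bar H_i(\tau)=\sup_{\tau'\in[\tau,1]}\hat H_i(\tau').
\tag{1}
$$

## 3 Analysis: Validity of the Threshold $\hat\tau$

Algorithm 1 of Emmenegger et al. (2026) returns

$$
\hat\tau=\inf\Bigl\{\tau\in[0,1]\;\Big|\;1+\sum_{i=1}^n\bar H_i(\tau)\le(n+1)\alpha\Bigr\}.
\tag{2}
$$

As usual, the infimum of the empty set is the top of the range, here $1$.

**Theorem 3.1** (Risk control for the empirical posterior). *In the setting of Section 2, if $y_{\rm test}\sim\hat p^{\hat\tau}(\cdot\mid x_{n+1},T_{n+1})$, then*

$$
\mathbb E[\ell(x_{\rm test},y_{\rm test})]\le\alpha .
$$

*The expectation covers all prompts, all scored particles and the final draw. The same bound holds for an arbitrary scorer, with atoms allowed, if the sampler discards particles whose score equals $\hat\tau$.*

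The first assertion is the theorem of Emmenegger et al. The proof (Appendix A.1) treats each prompt as the test prompt in turn and takes the lowest score $s$ that survives in any of these runs. The run in which $s$ survives has checked the envelopes of the other $n$ prompts at $s$. Those envelopes cover whatever the other runs keep, and the constant $1$ in (2) covers the remaining prompt.

**The role of ties.** The original theorem statement does not repeat that scores have no atoms, but it would be false if read for every scorer. Suppose every particle has score $1/2$ and loss $1$, and let $\frac1{n+1}\le\alpha<1-\beta$. Then $\bar H_i(\tau)=(1-\beta)\mathbf 1\{\tau\le1/2\}$, so the set in (2) is $(1/2,1]$. Thus $\hat\tau=1/2$, every test particle is kept, and the risk is $1-\beta>\alpha$. Theorem 3.1 shows that either randomizing the scores or discarding ties prevents this.

**Passing to the population posterior.** The threshold $\hat\tau$ does not use the test particles. After conditioning, it is therefore enough to compare the two posteriors at one fixed threshold.

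**Corollary 3.2** (Finite-particle bound). *In the setting of Section 2, if $y_{\rm test}\sim p_\beta^{\hat\tau}(\cdot\mid x_{\rm test})$, then*

$$
\mathbb E[\ell(x_{\rm test},y_{\rm test})]\le\alpha\Bigl(1+\frac{1-\beta}{\beta M}\Bigr).
$$

*If instead $y_{\rm test}\sim p_{\beta'}^{\hat\tau}(\cdot\mid x_{\rm test})$, with the same $\hat\tau$ and with $\beta'=\frac{b+1}{b+1+M}$, then the risk is at most $\alpha$.*

The proof is in Appendix A.2. Letting $M\to\infty$ in the first bound gives Corollary 3.4 of Emmenegger et al. (2026). The second bound says that one extra particle's worth of abstention weight restores the level exactly. For their experimental values $\beta=0.1$ and $M=20$, this means $\beta'=29/209\approx0.139$.

## 4 Related Work

**Oracle proofs of risk control.** The form of rule (2), the use of monotone envelopes and the oracle argument are due to Angelopoulos et al. (2024, Theorem 1 and Corollary 1 of the arXiv version). Emmenegger et al. (2026) adapt them to empirical posteriors. Recent extensions also argue through an oracle threshold (Prinster et al., 2026; Feldman et al., 2026).

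**Leave-one-out arguments.** Our first step, averaging over the held-out index, is standard. It appears in Angelopoulos (2026, Theorem 1). Bai and Ramdas (2026, Lemma 3.1) show that the resulting deterministic inequality characterizes validity under exchangeability. They also point to an e-value derivation of conformal risk control, in a setting with right-continuous losses.

The closest argument to ours is Proposition 1 of Angelopoulos (2026). It bounds the full-sample loss at each leave-one-out threshold by $1$ plus the other $n$ losses, and uses this to compare that threshold with the oracle. We use the same elementary bound once, at the lowest surviving score, where it finishes the proof.

**Extremal arguments.** Choosing the least extreme selected point is a familiar way to prove that rank-based p-values are valid. In particular, it gives the inequality

$$
\sum_k w_k\,\mathbf 1\Bigl\{\sum_i w_i\mathbf 1\{t_i\ge t_k\}\le\alpha\Bigr\}\le\alpha\qquad(w_i\ge0)
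$$

of Harrison (2012, Lemma A1). We borrow that choice and apply it across prompts, each carrying a whole risk curve and its own held-out threshold.

**Particle methods.** Isolating one particle and applying Jensen's inequality to the rest of the normalizer is a known way to prove minorization bounds for particle samplers (Lindsten et al., 2015; Andrieu et al., 2018). Corollary 3.2 applies this device, with the abstention weight keeping the normalizer away from zero.

## 5 Discussion: Scope & Limitations

**Extent of the simplification.** The oracle proof is already short for right-continuous losses, and ours rests on the same exchangeability, boundedness and envelopes. The saving is that the second calibration rule disappears, along with every property that had to be checked for it. Appendix B lists these.

**Scope of the guarantees.** As in the original paper, the bounds average over the calibration data and the test prompt. The first bound in Corollary 3.2 is weak when $\beta M$ is small. We do not reprove the almost-sure uniform convergence in Lemma 3.3 of Emmenegger et al. (2026), since neither risk guarantee needs it.

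## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 3.1 (Empirical Posterior)

*Step 1: Hold out each prompt.* For $i\le n+1$, let $\tau_i$ be the threshold (2) computed from the $n$ prompts other than $i$, so that $\tau_{n+1}=\hat\tau$. Say that particle $y_{ij}$ *survives* if $S_{ij}>\tau_i$. Let $r_i\in[0,1]$ be the mean loss at prompt $i$ when each of its survivors has weight $1$ and abstention has weight $b$.

The test sampler almost surely keeps exactly the survivors of prompt $n+1$. This holds by definition if ties are discarded. Otherwise ties have probability zero, because given the prompts each test score is atomless and independent of $\hat\tau$. Rule (2) is symmetric in its $n$ inputs, so exchangeability gives

$$
\mathbb E[\ell(x_{\rm test},y_{\rm test})]=\mathbb E[r_{n+1}]=\frac1{n+1}\,\mathbb E\Bigl[\sum_{i=1}^{n+1}r_i\Bigr].
\tag{3}
$$

*Step 2: Take the lowest survivor.* If no particle survives, then $\sum_i r_i=0$. Otherwise let $s$ be the lowest surviving score over all prompts, attained at prompt $k$.

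Each $r_i$ is either $0$ or the value of $\hat H_i$ at the lowest surviving score of prompt $i$. That score is at least $s$, so $r_i\le\bar H_i(s)$. Since $\tau_k<s\le1$, some point below $s$ satisfies the constraint defining $\tau_k$. The envelopes are non-increasing, so $s$ satisfies it too. Hence

$$
\sum_{i=1}^{n+1}r_i\;\le\;1+\sum_{i\ne k}\bar H_i(s)\;\le\;(n+1)\alpha .
$$

Substituting into (3) proves both assertions. $\qquad\blacksquare$

### A.2 Proof of Corollary 3.2 (Population Posterior)

Let $\mathbb E'$ denote expectation given all prompts and $T_1,\dots,T_n$. Under this conditioning, $\hat\tau$ is fixed and the scored test particles are i.i.d. Put

$$
I_j=\mathbf 1\{S_{n+1,j}\ge\hat\tau\},\qquad q=\mathbb E'[I_1],\qquad a=\mathbb E'[I_1\ell_{n+1,1}].
$$

Since $\beta'M/(1-\beta')=b+1$, the conditional risks of the two population posteriors are

$$
R_\beta=\frac{(1-\beta)a}{\beta+(1-\beta)q}=\frac{Ma}{b+Mq},
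\qquad
R_{\beta'}=\frac{Ma}{b+1+Mq}.
$$

In particular, $R_\beta\le(1+1/b)R_{\beta'}$.

The $M$ summands of $\hat H_{n+1}(\hat\tau)$ in (1) have equal conditional means, and the first vanishes unless $I_1=1$. Independence and Jensen's inequality then give

$$
\mathbb E'[\hat H_{n+1}(\hat\tau)]
=M\,\mathbb E'\Bigl[\frac{I_1\ell_{n+1,1}}{b+1+\sum_{j\ge2}I_j}\Bigr]
\ge\frac{Ma}{b+1+(M-1)q}
\ge R_{\beta'} .
$$

By Theorem 3.1, the left side has expectation at most $\alpha$. Thus $\mathbb E[R_{\beta'}]\le\alpha$ and $\mathbb E[R_\beta]\le(1+1/b)\alpha$, which are the two claims. $\qquad\blacksquare$

## Appendix B: Comparison with the Oracle Argument

Nothing above depends on this appendix. The oracle argument introduces

$$
\tau^\star=\inf\Bigl\{\tau\;\Big|\;\sum_{i=1}^{n+1}\bar H_i(\tau)\le(n+1)\alpha\Bigr\}.
$$

Besides exchangeability and the envelope bound, it needs three facts:

1. The oracle's constraint set is nonempty.
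2. The ordering $\tau^\star\le\hat\tau$ holds, including when the set in (2) is empty.
3. The infimum $\tau^\star$ itself satisfies the oracle's constraint.

The third fact is used in Step 3 of Emmenegger et al. (2026, Appendix B.2), but it fails whenever $\tau^\star>0$. By (1), every $\bar H_i$ is then constant on some interval $(\tau^\star-\varepsilon,\tau^\star]$. If $\tau^\star$ satisfied the constraint, a smaller threshold would too.

The gap can be repaired for atomless scores. One replaces the envelopes by their right limits, checks that $\hat\tau$ is unchanged, runs the oracle argument, and uses the absence of ties to return to the original test risk.

Appendix A.1 needs none of the three facts and takes no limits. It evaluates a constraint only at a point strictly above the relevant infimum, and it finds that point as the minimum of a finite set.
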